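# Random Landmarks Beat the Covering Radius in Learning-Augmented Metrical Task Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Li and He (2026) showed that optimal future costs at $m$ fixed landmarks suffice to serve a metrical task system with excess $O(r_m)$ per round, where $r_m$ is the optimal covering radius. They proved a matching lower bound on lines with sparse landmarks. We study how far the guarantee can be improved on other metrics.

If the landmarks are deterministic, or if they report only relative values, the excess is $\Omega(r_{2m})$ per round on every metric. Deterministic continuous encodings of the value function satisfy nearly the same bound. Random landmarks with absolute values can be exponentially better. We construct $n$-state metrics with $r_{\lfloor n/8\rfloor}\ge1$ on which their optimal excess is $2^{-\Theta(m)}$ per round. The improvement is governed by a *detour radius*. This radius gives a lower bound on every metric, which an arbitrarily fine refinement of the metric attains, up to constants and a factor $O(\log m)$ in the number of landmarks. We also characterize the landmark sets that permit bounded total excess.

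## 1 Introduction

In a metrical task system (MTS), an algorithm moves through a finite metric space and pays for movement and for tasks that arrive online (Borodin et al., 1992). If it knew the optimal future cost from every state, a greedy rule would match the offline optimum. Coester et al. (2026) proposed predicting these costs, which form an optimal dual solution.

Li, Li and He (2026) compress this prediction to $m$ landmark states chosen before the episode. With exact values, their policy loses at most $2r_m$ per round. On a unit-spaced line with $n\ge16m+1$ states, they show that $\Omega(r_m)$ is necessary, even for randomly chosen landmarks. They also show that absolute values give bounded total excess when only one state is unreported, whereas relative values do not on two states. Their lower bound leaves other metrics, denser landmark sets and other encodings open.

The covering radius measures how well landmarks reconstruct the value function. An algorithm, however, only needs a good next state, and landmark values might identify one far from every landmark. We therefore ask:

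*When can fixed landmarks guide decisions better than their covering radius suggests?*

**Our contributions.** The *rate* of an algorithm is its worst-case expected excess per round.

- **An exponential improvement.** We construct metrics on which $m$ random landmarks with absolute values have optimal rate $2^{-\Theta(m)}$. With deterministic landmarks or relative values, the rate stays constant even for $m=\Omega(n)$ (Corollary 2).
- **Covering bounds on every metric.** Either restriction forces rate $\Omega(r_{2m})$. Every deterministic continuous $m$-dimensional encoding of the value function forces rate $\Omega(r_{2m+1})$ (Theorem 3). Thus a fixed linear map or autoencoder saves at most about a factor of two in dimension over landmarks.
- **A replacement for the covering radius.** Random landmarks have rate $\Omega(\theta_{O(m\log m)})$, where $\theta_m\le r_m$ is the detour radius. Every metric has arbitrarily fine refinements with rate at most $2\theta_{\lfloor m/3\rfloor}+o(1)$ (Corollary 5). In Euclidean space of any dimension, the rate is still $\Omega(r_{4m})$ (Theorem 4).
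- **A criterion for bounded excess.** A graph condition decides whether a landmark set permits bounded excess or forces linear excess (Theorem 6). On the line, the threshold is exactly $\lfloor2n/3\rfloor$ landmarks.

## 2 Problem Setup

**Tasks and values.** The metric $(M,d)$ has $n\ge2$ states and diameter $D$. The start $s_0$ and horizon $T\ge2$ are known. In round $t$, the algorithm sees a task $c_t:M\to\mathbb R_{\ge0}$, selects $s_t$, and pays $d(s_{t-1},s_t)+c_t(s_t)$. Define

$$(B_cf)(a)=\min_{b\in M}\{d(a,b)+c(b)+f(b)\},\qquad w_T=0,\qquad w_{t-1}=B_{c_t}w_t.$$

Then $w_0(s_0)=\mathrm{OPT}$, and every $w_t$ is nonnegative and 1-Lipschitz. A minimizer $b$ defining $w_{t-1}(a)$ is an *optimal successor* of $a$. The Bellman gaps

$$\Delta_t=d(s_{t-1},s_t)+c_t(s_t)+w_t(s_t)-w_{t-1}(s_{t-1})$$

are nonnegative and sum to $\mathrm{ALG}-\mathrm{OPT}$.

If $f$ is 1-Lipschitz on $M$, then $B_0f=f$. A 1-Lipschitz function on $S\subseteq M$ has the 1-Lipschitz extension $E_Sf(x)=\min_{y\in S}\{f(y)+d(x,y)\}$ (McShane, 1934).

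**Prediction access.** We use the model of Li, Li and He. A nonempty set $L$ of at most $m$ landmarks is chosen before the episode, deterministically or at random, and never changes. The *Raw* interface reports $w_t|_L$. The *Relative* interface reports this vector modulo an additive constant. Decisions may always be randomized, and the episode is oblivious to all random choices.

Our algorithms receive the report on $w_t$ in round $t\ge1$. Our lower bounds hold even if the exact reports for all $0\le t\le T$ are supplied in advance. The rate of an algorithm is

$$\limsup_{T\to\infty}\frac1T\sup_{c_1,\dots,c_T}\mathbb E[\mathrm{ALG}-\mathrm{OPT}].$$

Let $\mathcal R_m(M)$ be the infimum of the rates achievable with $m$ random Raw landmarks. All our bounds hold for every $s_0$.

**Covering and detour radii.** Put $r(L)=\max_xd(x,L)$, and let $r_m$ be its minimum over $1\le|L|\le m$. Every nonempty set of at most $i$ states is at distance at least $r_i$ from some state. Hence, if $r_i>0$, repeatedly adding a farthest state produces $i+1$ states pairwise at least $r_i$ apart.

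The Gromov product

$$\langle x,y\rangle_h=\tfrac12\bigl(d(x,h)+d(h,y)-d(x,y)\bigr)$$

is half the extra length of a trip from $x$ to $y$ through $h$. It is 1-Lipschitz in each of its three arguments, and it lies between $0$ and $\min\{d(x,h),d(y,h)\}$. Define the *detour radius*

$$\theta(H)=\max_{x,y\in M}\min\Bigl\{d(x,y),\ \min_{h\in H}\langle x,y\rangle_h\Bigr\},\qquad \theta_m=\min_{1\le|H|\le m}\theta(H).$$

So every move is either short or can be cheaply routed through $H$. Always $\theta(H)\le r(H)$. The center of a unit star has covering radius $1$ and detour radius $0$.

## 3 Decoding Successors from Random Landmarks

Near a state $h$, the slope of $w_{t-1}$ is generally the slope of the distance to the optimal successor of $h$. If different successors produce different slopes, a few nearby landmarks can identify that successor.

**Refining a metric.** An *$\eta$-refinement* of $M$ is a finite metric $(M',d')$ with a surjection $\pi:M'\to M$ such that

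$$d(\pi a,\pi b)\le d'(a,b)\le d(\pi a,\pi b)+\eta\qquad(a,b\in M').$$

Let $M$ have $k$ states, numbered by a bijection $\iota:M\to\{0,\dots,k-1\}$. Fix a nonempty set $H$ of *hubs*, an integer $N\ge1$, and $\eta>0$. Replace each hub $h$ by the copies $(h,u)$ for $u=0,\dots,3N-1$. Replace every other state $x$ by the single copy $(x,0)$. With $\xi=\eta/(12Nk)$, define the distance between distinct copies by

$$d'\bigl((x,u),(y,u')\bigr)=d(x,y)+\frac\eta2+\xi\bigl(u\,\iota(y)+u'\iota(x)\bigr).\tag{1}$$

The amount added to $d$ lies in $[\eta/2,\eta]$, so it satisfies the triangle inequality. Hence (1) defines an $\eta$-refinement. Let $D'$ be its diameter.

**Theorem 1 (Random landmarks).** *For every integer $\nu\ge1$, there is an algorithm on the metric (1) that uses at most $3\nu|H|$ random Raw landmarks and satisfies*

$$\mathbb E[\mathrm{ALG}]-\mathrm{OPT}\le3D'+T\Bigl(2\theta(H)+4\eta+3D'|H|(k/N)^\nu\Bigr).$$

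*Here $\theta(H)$ is measured in $M$. The bound remains valid if each reported value has an arbitrary error of magnitude at most $\xi/5$.*

**Proof sketch.** Divide the copies of each hub into $N$ consecutive triples, and sample $\nu$ of them. Except at copies that are their own optimal successors, $w_{t-1}(h,u)$ agrees with a concave piecewise affine function of $u$. Its slope $\xi\iota(y)$ identifies the successor's base state $y$. There are fewer than $k$ breakpoints, so a random triple is likely to avoid them. Concavity also lets the algorithm recognize when it has read the slope correctly.

Absolute values let the algorithm maintain a budget that covers its optimal remaining cost. If a route through a hub nearly fits the budget, the algorithm takes it. Otherwise, the optimal move must be short, and a local greedy move suffices. Appendix A gives the proof.

**Corollary 2 (Exponential separation).** *For every integer $q\ge3$, there is a metric with $n=14q+6$ states, diameter at most $3$, and $r_{2q}\ge1$, such that*

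$$\tfrac16\,44^{-m}\le\mathcal R_m\le13\cdot2^{-\lfloor m/3\rfloor}\qquad\text{for all }3\le m\le q.$$

*On this metric, every algorithm with $q$ deterministic landmarks, or with $q$ Relative landmarks, has rate at least $1/24$.*

*Proof.* Refine a unit star with $2q$ leaves, using its center as the only hub. Take $k=2q+1$, $N=2k$ and $\eta=2^{-q}$. Any $2q$ landmarks miss all copies of some base state, so $r_{2q}\ge1$. Theorem 1 with $\nu=\lfloor m/3\rfloor$ gives the upper bound. The lower bounds follow from Theorems 3 and 4(b) below, since $\binom qm/\binom nm\ge(q/(en))^m\ge44^{-m}$. ∎

**Interpretation.** Three landmarks already give an unbounded improvement. For $0<\varepsilon<1$, refine the same star with $\eta=\varepsilon/8$ and $N=\lceil18k/\varepsilon\rceil$. The result has $O(q/\varepsilon)$ states and $r_{2q}\ge1$, yet $\mathcal R_3\le\varepsilon$. Each value is needed to only $O(\log(q/\varepsilon))$ binary places.

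## 4 Lower Bounds on Every Metric

The algorithm above uses both random selection and absolute values. Without either one, no metric permits a comparable improvement.

**Theorem 3 (Covering lower bounds).** *On every finite metric, every randomized decision rule has rate at least:*

- *(a) $r_{2m}/6$ with $m$ deterministic Raw landmarks;*
- *(b) $r_{2m}/24$ with $m$ random Relative landmarks, and $r(L)/6$ with a deterministic set $L$ of Relative landmarks;*
- *(c) $r_{2m+1}/6$ if its reports are $\Phi_t(w_t)$, for any fixed continuous maps $\Phi_t:\mathbb R^M\to\mathbb R^m$.*

Together with the upper bound of Li, Li and He, part (b) shows that deterministic Relative landmarks have optimal rate $\Theta(r_m)$ on every metric. Part (a) says that absolute values are worth at most a doubling of the landmark budget, up to a constant factor in the rate. Section 5 shows that its index $2m$ is best possible.

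**Proof idea.** We repeat a three-round gadget that hides one bit. For (a) and (c), the possible future costs on a set of separated states form a sphere. Antipodal points favor opposite decisions, and the Borsuk–Ulam theorem gives an antipodal pair with identical reports. For (b), a change in the values near one unreported state appears at the landmarks only as a common shift.

**Theorem 4 (Limits of random Raw landmarks).** *Let $m^*=\lceil4m\ln(9m)\rceil$. For every finite metric:*

- *(a) $\mathcal R_m\ge\theta_{m^*}/48$;*
- *(b) $\mathcal R_m\ge\frac16\binom qm\binom nm^{-1}r_{2q}$ for every integer $m\le q\le n$;*
- *(c) if $M$ is a subset of a Euclidean space, then $\mathcal R_m\ge r_{4m}/384$.*

**Proof idea.** A choice between $x$ and $y$ can be hidden from every landmark that is far from lying between them. A successful landmark distribution must therefore fractionally hit all these approximate intervals. We round it to $O(m\log m)$ hubs, with no dependence on $n$. The rounding uses the fact that each interval approximately contains the intervals between many pairs of potential landmarks. In Euclidean space, a minimum-weight matching supplies many disjoint intervals. Appendix B proves Theorems 3 and 4.

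To compare Theorems 1 and 4, let $\mathcal R_m^\circ(M)=\lim_{\eta\downarrow0}\inf_{M'}\mathcal R_m(M')$, where $M'$ ranges over the $\eta$-refinements of $M$.

**Corollary 5 (Characterization under refinement).** *For every finite metric and every $m\ge3$,*

$$\tfrac1{48}\,\theta_{m^*}(M)\le\mathcal R_m^\circ(M)\le2\,\theta_{\lfloor m/3\rfloor}(M).$$

*Proof.* Projection by $\pi$ increases no distance, and it increases Gromov products by at most $\eta/2$. Hence $\theta_{m^*}(M')\ge\theta_{m^*}(M)-\eta/2$, and Theorem 4(a) gives the lower bound. For the upper bound, apply Theorem 1 with an optimal hub set, $\nu=1$ and $N\to\infty$. ∎

Refinement cannot be omitted from the upper bound. The unrefined unit star with $4m$ leaves has $\theta_1=0$ but $\mathcal R_m\ge1/12$ (Appendix B.4). The optimal rate is thus discontinuous under refinement, although the covering radius changes by at most $\eta$.

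## 5 Landmark Sets with Bounded Excess

The *skeleton* of $M$ joins distinct states $x,y$ if $\langle x,y\rangle_h>0$ for every other state $h$. For an unweighted graph metric, it is the graph itself. Write $\Gamma[x]$ for the set consisting of $x$ and its skeleton neighbors.

**Theorem 6 (Bounded or linear excess).** *Fix a nonempty set $L$ of Raw landmarks. If $|\Gamma[x]\setminus L|\le1$ for every state $x$, then a deterministic algorithm satisfies $\mathrm{ALG}\le\mathrm{OPT}+2r(L)$ on every episode. Otherwise, every algorithm using $L$ has positive rate.*

**Proof idea.** Li, Li and He handle a single unreported state by elimination: if no reported option fits the budget, the remaining option must. We apply their rule at each step of a walk in the skeleton, using reports from two consecutive rounds. Conversely, two unreported states in one neighborhood suffice to hide a bit. See Appendix C.

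**Consequences.** On the $n$-state unit line, the condition says that unreported states are at least three apart. Bounded excess is therefore possible exactly when $m\ge\lfloor2n/3\rfloor$. Random selection does not lower this threshold, because some landmark set is chosen with probability at least $2^{-n}$, and Lemma 8 applies to its gadget.

Next, attach one leaf to each vertex of an $m$-vertex path, and let $L$ be the path. The condition holds, so the rate is zero, while $r_{2m-1}=1$. Thus Theorem 3(a) is false with $r_{2m-1}$ in place of $r_{2m}$, for every $m$ and every positive constant.

## 6 Related Work

**Predictions for MTS.** Antoniadis et al. (2023) study predicted actions, and Sadek and Eliáš (2024) reduce how often they are requested. Emek et al. (2011) allow arbitrary advice and count its bits. Coester et al. (2026) introduce dual predictions for MTS. The closest work is Li, Li and He (2026). From it we take the model, the two interfaces, the budget invariant, and the method of concatenating hidden-sign gadgets of equal optimal cost. Their line gadget hides the sign inside a landmark-free interval. Such intervals need not exist in other metrics, so we construct different gadgets.

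**Hubs and landmarks.** Hitting shortest paths with few vertices is central to landmark distance estimation (Potamias et al., 2009) and highway dimension (Abraham et al., 2010). Feldmann and Filtser (2025) treat approximate shortest paths. The detour radius is an additive variant of these covering notions. The heavy-ball step of our rounding is the standard filtering argument (Lin and Vitter, 1992).

**Slopes and continuous encodings.** Recovering a minimizer from a derivative is the envelope principle (Danskin, 1966). Avoiding the few breakpoints of a lower envelope by a random choice follows proofs of the isolation lemma (Mulmuley et al., 1987; Klivans and Spielman, 2001). DeVore et al. (1989) use the Borsuk–Ulam theorem to bound the reconstruction error of continuous encoders. We apply that method to decision cost.

## 7 Conclusion

For deterministic continuous compression and for relative values, the covering-radius guarantee is optimal on every metric, up to constants and roughly a doubling of the dimension. Random landmarks with absolute values can improve on it exponentially, and the detour radius limits that improvement.

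Our algorithm needs accurate absolute predictions and a metric with suitable fine structure. Determining $\mathcal R_m$ for each individual metric remains open. So do the need for the logarithm in Corollary 5 and the best base of the exponential in Corollary 2.

## References

- I. Abraham, A. Fiat, A. Goldberg, R. Werneck. Highway dimension, shortest paths, and provably efficient algorithms. *SODA*, 2010.
- A. Antoniadis, C. Coester, M. Eliáš, A. Polak, B. Simon. Online metric algorithms with untrusted predictions. *ACM Trans. Algorithms*, 2023.
- A. Borodin, N. Linial, M. Saks. An optimal on-line algorithm for metrical task system. *J. ACM*, 1992.
- C. Coester, A. Tudose, A. Turoczy. Learning-augmented online minimization with dual predictions. *ICML*, 2026. arXiv:2606.05380.
- J. Danskin. The theory of max-min, with applications. *SIAM J. Appl. Math.*, 1966.
- R. DeVore, R. Howard, C. Micchelli. Optimal nonlinear approximation. *Manuscripta Math.*, 1989.
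- Y. Emek, P. Fraigniaud, A. Korman, A. Rosén. Online computation with advice. *Theoret. Comput. Sci.*, 2011.
- A. Feldmann, A. Filtser. Highway dimension: a metric view. arXiv:2412.20490, 2025.
- A. Klivans, D. Spielman. Randomness efficient identity testing of multivariate polynomials. *STOC*, 2001.
- S. Li, Y. Li, K. He. Compressing value predictions for learning-augmented metrical task systems. arXiv:2609.33580, 2026.
- J.-H. Lin, J. Vitter. Approximation algorithms for geometric median problems. *Inform. Process. Lett.*, 1992.
- J. Matoušek. *Using the Borsuk–Ulam Theorem*. Springer, 2003.
- E. McShane. Extension of range of functions. *Bull. Amer. Math. Soc.*, 1934.
- K. Mulmuley, U. Vazirani, V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica*, 1987.
- M. Potamias, F. Bonchi, C. Castillo, A. Gionis. Fast shortest path distance estimation in large networks. *CIKM*, 2009.
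- K. Sadek, M. Eliáš. Algorithms for caching and MTS with reduced number of predictions. *ICLR*, 2024.

## Appendix A: Proof of the Upper Bound

For each hub $h$, sample $\nu$ independent uniform indices $i\in\{0,\dots,N-1\}$. For each sampled index, put $(h,3i)$, $(h,3i+1)$ and $(h,3i+2)$ in $L$. Write $v_t$ for the reports and $\delta=\xi/5$, so that $|v_t-w_t|\le\delta$ on $L$. Set $v_T=0$.

### A.1 Decoding a hub

**Lemma 7.** *Fix an episode, a round $t\ge2$ and a hub $h$, and put $F=c_t+w_t$. From $c_t$, $v_{t-1}$ and $v_t$, one can either declare failure or output a landmark copy $\ell$ of $h$ and a state $a$ with*

$$d'(\ell,a)+F(a)\le w_{t-1}(\ell)+\eta.\tag{2}$$

*The probability of failure is at most $(k/N)^\nu$.*

*Proof.* Suppose some landmark copy $\ell$ of $h$ has $c_t(\ell)+v_t(\ell)\le v_{t-1}(\ell)+2\delta$. Then $F(\ell)\le w_{t-1}(\ell)+4\delta$, and $a=\ell$ satisfies (2).

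Otherwise, $F(\ell)>w_{t-1}(\ell)$ at every landmark copy of $h$. For $b=(y,u')\in M'$ and real $u$, define

$$A_b(u)=d(h,y)+\frac\eta2+\xi\bigl(u\,\iota(y)+u'\iota(h)\bigr)+F(b),\qquad G(u)=\min_bA_b(u).$$

If $b\ne(h,u)$, then $A_b(u)=d'((h,u),b)+F(b)$. If $b=(h,u)$, then $A_b(u)>F(b)$. Thus $w_{t-1}(h,u)=\min\{G(u),F(h,u)\}$, which equals $G(u)$ at every landmark copy.

Take a sampled triple $\ell^-,\ell,\ell^+$ with $\ell=(h,u)$, and let $b=(y,u')$ attain $G(u)$. Since $A_\ell(u)>F(\ell)>G(u)$, we have $b\ne\ell$. So $b$ is an optimal successor of $\ell$. Since $A_b\ge G$ with equality at $u$,

$$G(u+1)-G(u)\le\xi\iota(y)\le G(u)-G(u-1).$$

Consequently, $\xi\iota(y)$ belongs to the known interval

$$\bigl[v_{t-1}(\ell^+)-v_{t-1}(\ell)-2\delta,\ \ v_{t-1}(\ell)-v_{t-1}(\ell^-)+2\delta\bigr].$$

If this interval contains only one integer multiple of $\xi$, it identifies $y$. In that case, output $\ell$ and the copy $a$ of $y$ minimizing $d'(\ell,a)+c_t(a)$. Comparison with $b$ gives (2), because $w_t(a)\le w_t(b)+\eta$. Declare failure if no sampled triple identifies a state.

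If $G$ is affine on $[u-1,u+1]$, the interval lies within $4\delta<\xi$ of $\xi\iota(y)$, so the triple succeeds. The function $G$ is independent of $L$. It is a minimum of affine functions with at most $k$ distinct slopes, so it has at most $k-1$ breakpoints. Each breakpoint spoils at most one of the $N$ triples, which gives the probability bound. ∎

### A.2 The budget policy

*Proof of Theorem 1.* Put $\rho=\theta(H)+\eta$ and $\lambda=2\rho+2\eta$. Let $P_t$ be the payment in round $t$. We maintain a budget $\beta_t\ge w_t(s_t)$. The initial value $\beta_0=\mathrm{OPT}$ is used only in the analysis.

**Fallback rounds.** If $t=1$ or some hub fails, choose $s_t\in\arg\min c_t$. Set $\beta_t=v_t(\ell_0)+\delta+D'$ for any landmark $\ell_0$. Lipschitzness gives the invariant, and

$$P_t+\beta_t\le\min c_t+\min w_t+3D'+2\delta\le\beta_{t-1}+3D'+\lambda.\tag{3}$$

**Other rounds.** Let $(\ell_h,a_h)$ be the output for hub $h$, put $s=s_{t-1}$, and compute

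$$V=\min_{h\in H}\{d'(s,\ell_h)+v_{t-1}(\ell_h)\}.$$

If $V\le\beta_{t-1}+2\rho+\delta$, move to $a_h$ for a minimizing hub. By (2) and the triangle inequality,

$$P_t+w_t(s_t)\le V+\delta+\eta\le\beta_{t-1}+\lambda.$$

Otherwise, choose the state $x$ minimizing $d'(s,x)+c_t(x)$ subject to $d'(s,x)\le\rho$. Let $s^*$ be an optimal successor of $s$. If some hub had $\langle\pi s,\pi s^*\rangle_h\le\theta(H)$, then

$$V\le d'(s,\ell_h)+d'(\ell_h,s^*)+F(s^*)+\delta\le w_{t-1}(s)+2\rho+\delta.$$

By the invariant, this contradicts the present case. The definition of $\theta(H)$ therefore gives $d(\pi s,\pi s^*)\le\theta(H)$, and hence $d'(s,s^*)\le\rho$. So $s^*$ was an available choice and $d'(s_t,s^*)\le2\rho$. It follows that

$$P_t+w_t(s_t)\le w_{t-1}(s)+2\rho\le\beta_{t-1}+\lambda.$$

In both cases, setting $\beta_t=\beta_{t-1}+\lambda-P_t$ preserves the invariant.

Sum these updates together with (3), and use $\beta_T\ge0$. The excess is at most $T\lambda$ plus $3D'$ times the number of fallback rounds. By Lemma 7, that number has expectation at most $1+T|H|(k/N)^\nu$. ∎

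## Appendix B: Proofs of the Lower Bounds

Each bound is trivial when its radius is zero, so we assume that the radius is positive.

### B.1 Concatenating gadgets

A *gadget of weight $\rho>0$* consists of a start $z$, a function $c\ge-D$, and nonnegative 1-Lipschitz functions $f_+,f_-$. With $g_\pm=B_cf_\pm$, we require

$$g_+(z)=g_-(z)=0,\qquad2\bigl(d(z,x)+c(x)\bigr)+f_+(x)+f_-(x)\ge\rho\quad(x\in M).\tag{4}$$

It is *hidden from* a set $A$ if $f_+=f_-$ and $g_+=g_-$ on $A$.

Let $J=\lfloor(T-1)/3\rfloor$ and $K_j=2D(J-j)$. Take $J$ gadgets $(z,c^j,f^j_\pm)$ of weight $\rho$ with a common start, and signs $\sigma_1,\dots,\sigma_J$. The *reset* task costs $0$ at $z$ and $2D+\rho$ elsewhere. Define an episode with resets in rounds $1,4,\dots,3J+1$, with

$$c_{3j-1}=c^j+D,\qquad c_{3j}=f^j_{\sigma_j}+D-d(\cdot,z)\qquad(1\le j\le J),$$

and with zero tasks after round $3J+1$. All these tasks are nonnegative.

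Because values are 1-Lipschitz, every action other than $z$ in a reset round has gap at least $\rho$. Backward induction from $w_{3J+1}=0$ now gives

$$w_{3j}=d(\cdot,z)+K_j,\qquad w_{3j-1}=f^j_{\sigma_j}+K_j+D,\qquad w_{3j-2}=g^j_{\sigma_j}+K_{j-1}.\tag{5}$$

The first identity uses the reset and $w_{3j+1}(z)=K_j$, and it also holds for $j=0$. The second uses $B_0f=f$. The third is the definition of $g^j_{\sigma_j}$, and it yields $w_{3j-2}(z)=K_{j-1}$, which continues the induction. In particular, $\sigma_j$ affects only the values $w_{3j-2}$ and $w_{3j-1}$.

**Lemma 8.** *Suppose that for each $j$, with probability at least $\alpha$ over the algorithm's randomness, the reports at times $3j-2$ and $3j-1$ do not depend on $\sigma_j$. Then some choice of signs gives expected excess at least $\alpha J\rho/2$. If this holds for every horizon, the rate is at least $\alpha\rho/6$.*

*Proof.* Choose the signs independently and uniformly. Fix the algorithm's randomness in the stated event, and fix all signs except $\sigma_j$. The two remaining episodes have the same complete table of reports and the same tasks through round $3j-1$. The algorithm therefore acts identically through that round.

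If $s_{3j-2}\ne z$, both episodes have $\Delta_{3j-2}\ge\rho$. Otherwise, (4) and (5) show that their gaps in round $3j-1$ sum to at least $\rho$. Thus $\mathbb E[\Delta_{3j-2}+\Delta_{3j-1}]\ge\alpha\rho/2$. Sum over $j$, use nonnegativity of the other gaps, and fix signs attaining at least the average. ∎

Except in the proof of Theorem 3(c), we repeat a single gadget.

### B.2 Antipodal gadgets

Let $x_1,\dots,x_k$, with $k\ge2$, be pairwise at least $\rho$ apart. Let $A$ be a possibly empty set at distance at least $\rho$ from each of them, and let $z$ be any state. Put $c(x_i)=-d(z,x_i)$ and $c=D$ elsewhere. Define

$$S=\Bigl\{y\in\mathbb R^k:\ \sum_iy_i=0,\ \ \max y-\min y=\rho\Bigr\}.$$

For $y\in S$, assign the value $y_i-\min y$ to $x_i$ and the value $0$ to each state of $A$. This assignment is 1-Lipschitz. Let $f_y\ge0$ be its McShane extension, and let $g_y=B_cf_y$. Both depend continuously on $y$.

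We have $g_y(z)=0$ and $f_y(x_i)+f_{-y}(x_i)=\rho$. Away from the $x_i$, we have $c=D\ge\rho$. Hence $(z,c,f_y,f_{-y})$ is a gadget of weight $\rho$.

The Borsuk–Ulam theorem states that every continuous map $S^i\to\mathbb R^i$ takes equal values at some pair of antipodal points (Matoušek, 2003). Radial projection identifies $S$ with $S^{k-2}$ and preserves antipodes.

*Proof of Theorem 3(a).* Let $A=L$, $z\in L$, $k=m+1$ and $\rho=r_{2m}$. Starting from $L$, repeatedly add a farthest state to obtain $x_1,\dots,x_k$. Before each addition the set has at most $2m$ states, so the required separations hold.

Apply Borsuk–Ulam to $y\mapsto g_y|_{L\setminus\{z\}}$, which has at most $m-1=k-2$ coordinates. This gives $y$ with $g_y=g_{-y}$ on $L\setminus\{z\}$. Both functions vanish at $z$, and $f_{\pm y}$ vanish on $L$. The gadget is hidden from $L$, and Lemma 8 applies with $\alpha=1$. ∎

*Proof of Theorem 3(c).* Let $A=\varnothing$, $k=2m+2$ and $\rho=r_{2m+1}$. For each $j$, apply Borsuk–Ulam to

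$$y\mapsto\bigl(\Phi_{3j-2}(g_y+K_{j-1}),\ \Phi_{3j-1}(f_y+K_j+D)\bigr)\in\mathbb R^{2m}.$$

Use the resulting antipodal pair as gadget $j$. By (5), Lemma 8 applies with $\alpha=1$. ∎

*Proof of Theorem 4(b).* A uniform $q$-subset of $M$ contains any given set of at most $m$ states with probability at least $\alpha=\binom qm/\binom nm$. By averaging, some fixed $q$-set $A$ contains the random set $L$ with probability at least $\alpha$. The proof of Theorem 3(a) supplies a gadget of weight $r_{2q}$ hidden from $A$. Apply Lemma 8. ∎

### B.3 Relative values

*Proof of Theorem 3(b).* For states $o,z$ with $d(o,z)\ge\rho$, define

$$c=d(\cdot,o)-d(z,o),\qquad f_-=\min\{\rho,d(\cdot,o)\},\qquad f_+=\rho-f_-.$$

The function $c+f_+=\max\{\rho,d(\cdot,o)\}-d(z,o)$ is 1-Lipschitz, so it equals $g_+$. Also $g_-\ge B_0c=c$, and moving to $o$ attains equality. Thus $g_+=g_-=c$ outside the open ball of radius $\rho$ around $o$, and $g_\pm(z)=0$. Since $d(z,\cdot)+c\ge0$ and $f_++f_-=\rho$, condition (4) holds.

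Outside the ball, $f_+=0$ and $f_-=\rho$. The Relative reports therefore reveal nothing about the sign whenever $L$ misses the ball.

For deterministic $L$, take $o$ farthest from $L$, $z\in L$ and $\rho=r(L)$. For random $L$, take $2m+1$ states pairwise at least $r_{2m}$ apart, and put $\rho=r_{2m}/2$. Their open $\rho$-balls are disjoint, so $L$ misses one of them with probability at least $1/2$. Let $o$ be its center and $z$ another center. Lemma 8 gives both bounds. ∎

### B.4 Masking landmarks off a route

**Lemma 9.** *Let $z,x_+,x_-$ be states with $d(x_+,x_-)\ge\rho$. There is a gadget of weight $\rho$ hidden from every state $\ell$ with $\langle z,x_\sigma\rangle_\ell\ge\rho$ for both signs $\sigma$. It is also hidden from $z$ if both distances $d(z,x_\pm)$ are at least $\rho$.*

*Proof.* Take $c=-d(z,\cdot)$ and $f_\sigma=\min\{\rho,d(\cdot,x_\sigma)\}$. Then $g_\sigma(z)=\min f_\sigma=0$ and $f_++f_-\ge\rho$, so (4) holds. The assertion about $z$ is immediate. For any state $\ell$,

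$$g_\sigma(\ell)+d(z,\ell)=\min_x\{2\langle z,x\rangle_\ell+f_\sigma(x)\}.$$

Suppose $\langle z,x_\sigma\rangle_\ell\ge\rho$. Then $d(\ell,x_\sigma)\ge\rho$, so $f_\sigma(\ell)=\rho$ and the term $x=\ell$ equals $\rho$. No term is smaller, because $\langle z,x\rangle_\ell\ge\max\{0,\rho-d(x,x_\sigma)\}$. Thus $f_\sigma(\ell)=\rho$ and $g_\sigma(\ell)=\rho-d(z,\ell)$ for both signs. ∎

On the unit star with $4m$ leaves, divide the leaves into $2m$ pairs. Some pair $x_+,x_-$ is missed by $L$ with probability at least $1/2$. With $z$ the center and $\rho=1$, Lemmas 8 and 9 give $\mathcal R_m\ge1/12$.

In a general metric, call a pair $(x,y)$ *far* if $d(x,y)\ge\rho$, and put

$$I(x,y)=\{\ell:\langle x,y\rangle_\ell<\rho\}.$$

For a far pair, apply Lemma 9 with $z=x_+=x$ and $x_-=y$. Since $\langle x,x\rangle_\ell=d(x,\ell)\ge\langle x,y\rangle_\ell$, the gadget is hidden outside $I(x,y)$. By Lemma 8, a lower bound of $\rho/12$ on $\mathcal R_m$ follows if every landmark distribution has the following property:

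$$\text{some far pair satisfies }\ \Pr[L\cap I(x,y)\ne\varnothing]\le\tfrac12.\tag{6}$$

### B.5 Rounding a fractional hub set

**Lemma 10.** *Let $\mu$ be a nonnegative measure on $M$ of total mass at most $m$. If $\mu(I(x,y))\ge1/2$ for every far pair, then $\theta_{m^*}\le3\rho$.*

*Proof.* We may assume that a far pair exists. Call a state *heavy* if its open $\rho$-ball has mass at least $1/4$. Let $H_1$ be the centers of a maximal disjoint family of such balls. Then $|H_1|\le4m$, and every heavy state is within $2\rho$ of $H_1$.

Draw $\lceil4m\ln(3m)\rceil$ independent states from $\mu/\mu(M)$. For a far pair $(a,b)$, each draw lies in $I(a,b)$ with probability at least $1/(2m)$. The whole sample therefore misses $I(a,b)$ with probability at most $1/(9m^2)$. Hence there is a sample $H_2$ whose missed far pairs have total $\mu\times\mu$-mass at most $1/9$. Put $H=H_1\cup H_2$, so that $|H|\le m^*$.

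Fix $x,y$ with $d(x,y)>3\rho$. We must find $h\in H$ with $\langle x,y\rangle_h\le3\rho$. If $I(x,y)$ contains a heavy state, a member of $H_1$ works by Lipschitzness.

Otherwise, for each $a\in I(x,y)$ choose an endpoint $e_a\in\{x,y\}$ with $d(a,e_a)\ge\rho$. The set $I(a,e_a)$ has mass at least $1/2$. Since $a$ is not heavy, at least $1/4$ of mass lies in $I(a,e_a)$ at distance at least $\rho$ from $a$. So the far pairs $(a,b)$ with $a\in I(x,y)$ and $b\in I(a,e_a)$ have total mass at least $1/8>1/9$.

For one such pair, $I(a,b)$ contains some $h\in H_2$. By symmetry assume $e_a=y$. Then

$$\begin{aligned}d(x,h)+d(h,y)&\le d(x,a)+d(a,h)+d(h,b)+d(b,y)\\&<d(x,a)+d(a,b)+d(b,y)+2\rho\\&<d(x,a)+d(a,y)+4\rho\\&<d(x,y)+6\rho,\end{aligned}$$

as required. ∎

*Proof of Theorem 4(a).* Let $\mu(\ell)=\Pr[\ell\in L]$ and $\rho=\theta_{m^*}/4$. The conclusion of Lemma 10 fails, so some far pair has $\mu(I(x,y))<1/2$. A union bound gives (6). ∎

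### B.6 Euclidean metrics

*Proof of Theorem 4(c).* Put $r=r_{4m}$ and $\rho=r/32$. Choose $4m$ states pairwise at least $r$ apart, and take a minimum-weight perfect matching on them. We claim that its $2m$ sets $I(x,y)$ are disjoint. Since $|L|\le m$, this implies (6) and gives the bound $r/384$.

Suppose $\ell\in I(x,y)\cap I(x',y')$ for two matching edges. Minimality gives $d(x,x')+d(y,y')\ge d(x,y)+d(x',y')$, and hence

$$\langle x,x'\rangle_\ell+\langle y,y'\rangle_\ell\le\langle x,y\rangle_\ell+\langle x',y'\rangle_\ell<2\rho.$$

The same holds with $x'$ and $y'$ exchanged. Thus every pair among the four endpoints has Gromov product less than $r/16$ at $\ell$.

At least three endpoints are at distance at least $r/2$ from $\ell$. Two of these, say $a$ and $b$, subtend an angle of at most $120^\circ$ at $\ell$. The points at distance $r/2$ from $\ell$ on the segments to $a$ and $b$ are at most $\sqrt3\,r/2$ apart. Taking this shortcut gives

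$$d(a,b)\le d(a,\ell)+d(\ell,b)-r+\tfrac{\sqrt3}{2}\,r.$$

Therefore $\langle a,b\rangle_\ell\ge(2-\sqrt3)r/4>r/16$, a contradiction. ∎

## Appendix C: Proof of the Bounded-Excess Criterion

**A local Bellman equation.** For every state $x$,

$$w_{t-1}(x)=\min\Bigl\{c_t(x)+w_t(x),\ \min_{y\in\Gamma[x]\setminus\{x\}}\bigl[d(x,y)+w_{t-1}(y)\bigr]\Bigr\}.\tag{7}$$

Every term on the right is at least $w_{t-1}(x)$, by the recursion and Lipschitzness. If $x$ is its own optimal successor, the first term attains equality. Otherwise, let $b$ be an optimal successor. Among the states $y\ne x$ with $\langle x,b\rangle_y=0$, which include $b$, choose one nearest to $x$. Any state strictly between $x$ and $y$ would also lie between $x$ and $b$, so $y$ is a skeleton neighbor of $x$. Its term is at most $d(x,y)+d(y,b)+c_t(b)+w_t(b)=w_{t-1}(x)$.

**Sufficiency.** Put $\widehat w_1=E_L(w_1|_L)$. Lipschitzness gives $w_1\le\widehat w_1\le w_1+2r(L)$. Choose $s_1$ to minimize $d(s_0,x)+c_1(x)+\widehat w_1(x)$, and set the budget to $\beta=\widehat w_1(s_1)$. Then $\beta\ge w_1(s_1)$, and the first payment plus $\beta$ is at most $\mathrm{OPT}+2r(L)$.

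In round $t\ge2$, start a walk at $x=s_{t-1}$ and maintain $\beta\ge w_{t-1}(x)$. The terms of (7) are indexed by $\Gamma[x]$, and each landmark's term is known. So at most one term is unknown. Select a known term that is at most $\beta$, if one exists. Otherwise, select the unknown term, which must be at most $\beta$ by (7).

- If the term belongs to a neighbor $y$, subtract $d(x,y)$ from $\beta$ and continue from $y$.
- If it belongs to $x$, subtract $c_t(x)$ from $\beta$, set $s_t=x$, and end the round with $\beta\ge w_t(s_t)$.

The walk terminates, because $\beta$ stays nonnegative and each step reduces it by at least the minimum positive distance. The actual payment is at most the decrease in $\beta$. Hence $\mathrm{ALG}\le\mathrm{OPT}+2r(L)$.

**Necessity.** Let $x_+\ne x_-$ belong to $\Gamma[z]\setminus L$. Every landmark $\ell\ne z$ has $\langle z,x_\pm\rangle_\ell>0$, since each of $x_\pm$ either equals $z$ or is a skeleton neighbor of $z$. Choose $\rho>0$ no larger than any of these products or any positive distance. If $z\in L$, then $z\ne x_\pm$, so $d(z,x_\pm)\ge\rho$. Lemma 9 therefore gives a gadget hidden from all of $L$, and Lemma 8 gives rate at least $\rho/6$. This proves Theorem 6. ∎
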